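# The Price of Co-Facts: Tower Bounds on the Size of Answers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resolution for logic programs with co-facts combines a coinductive search with an inductive check, and returns finite systems of equations. We determine how large its answers must be for *tree-shaped* programs. These have unary predicates, clause bodies whose variables are linked by equations into a tree, and co-facts without repeated variables. They include the alternating two-way tree automata and can describe doubly linked data. If such a program is read purely inductively or purely coinductively, a successful goal p(X) has a solution of doubly exponential size. With a single co-fact, a program of size polynomial in $n$ can have a successful goal whose rational solutions all have size at least a tower of $n$ exponentials. A tower of polynomial height is also an upper bound, so success of resolution is decidable for this class. The lower bound carries over to finite models of the alternation-free $\mu$-calculus with converse and deterministic programs.

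## 1 Introduction

Coinductive logic programming [18] admits infinite terms and infinite proofs. It is executed by co-SLD resolution, which closes a branch when a goal repeats. Ancona, Dagnino and Zucca [1] added *co-facts*, so that one program can require that something holds forever and that something else happens eventually. In the following example, `c(V,P,N)` is a cell with a value, a predecessor and a successor.

```
ring(X) :- X = c(_,_,N), N = c(_,X,_), mark(X), ring(N).
.ring(_)

mark(X) :- X = c(V,_,_), V = 1.
mark(X) :- X = c(_,_,N), mark(N).
```

The co-fact `.ring(_)` allows infinite proofs of `ring`, while `mark` remains inductive. Thus `ring` describes endless doubly linked lists in which a 1 always lies ahead. Resolution with co-facts proceeds as co-SLD resolution does, but at each repeated goal it also searches for a finite proof in which co-facts count as facts. For the goal `ring(X)` it finds, among others, the solution `X = c(1,X,X)`.

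Two difficulties with this procedure are pointed out in [1]. One is its cost, which is attributed there to constructing proofs twice. The other is termination, which the prototype improves by pruning the search, at the risk of losing answers. Later work [6] characterizes the answers of the procedure, but does not bound their size.

For arbitrary programs there is no computable bound, since ordinary resolution is already Turing complete. The cost of co-facts must therefore be measured on a class where induction alone and coinduction alone are well behaved. In this paper we use the class of *tree-shaped* programs, of which the program above is a member. For a successful goal p(X) and a program of size $n$, we obtain the following bounds on the smallest computed solution.

| Reading of the program | Size of the smallest computed solution |
|---|---|
| inductive (no co-facts) | at most $2^{2^{\mathrm{poly}(n)}}$ |
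| coinductive (all co-facts) | at most $2^{2^{\mathrm{poly}(n)}}$ |
| general | a tower of height $n^{\Theta(1)}$ in the worst case |

The lower bound concerns all rational solutions that are true in the declarative semantics. Hence no sound algorithm that returns finite systems of equations can avoid it. The upper bound gives a terminating procedure that misses no successful goal.

The gap comes from an interaction between the two phases. The coinductive phase can force the pointers of a finite structure to be permutations, which preserve proportions. The inductive phase can force a relation to be acyclic, which provides ranks in a linear order. Together they can require a distribution of ranks that looks nearly the same at every scale, then at every scale of scales, and so on.

Sect. 2 defines the class and states the main theorem. Sect. 3 proves the lower bound and Sect. 4 the upper bounds. Sect. 5 discusses related and further work. Two auxiliary proofs are in Appendix A.

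## 2 Tree-shaped programs

Terms may be infinite. The *size* of a ground term is its number of distinct subterms, and the term is *rational* if its size is finite. The size of a program is its number of symbol occurrences. We put $\exp_0(x)=x$, $\exp_{j+1}(x)=2^{\exp_j(x)}$ and $\mathrm{tow}(j)=\exp_j(1)$, and we write $[d]$ for $\{1,\dots,d\}$.

**Declarative and operational semantics.** Let $P$ be a program, $T_P$ its inference operator on ground atoms, and $C$ a finite set of co-facts. The program $P_{\sqcup C}$ has the co-facts as additional facts, and $\mathit{Ind}(P_{\sqcup C})$ is the set of ground atoms with a finite proof in it. The declarative semantics $\mathit{Gen}(P,C)$ is the largest set $F$ such that

$$F\subseteq T_P(F)\qquad\text{and}\qquad F\subseteq \mathit{Ind}(P_{\sqcup C}).\tag{1}$$

A ground term $t$ is a *computed solution* of $p(X)$ if the resolution of [1] can return equations having a solution that maps $X$ to $t$. We use resolution only through the following soundness and completeness result.

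**Theorem 2.1** (Dagnino, Ancona and Zucca [6]). *A ground term $t$ is a computed solution of $p(X)$ if and only if $p(t)$ belongs to a finite set $F$ satisfying (1).*

**The class.** Equality is the predicate defined by the single fact `Z = Z`. All other predicates are unary. Consider a clause with head $p(X)$ whose body consists of atoms $q(Y)$ and equations $Y=f(Z_1,\dots,Z_k)$, where $k\ge0$ and $X,Y,Z_i$ are variables. Its *graph* has the variables as vertices. Two distinct variables are adjacent if they occur on opposite sides of some equation. Edges are undirected, and repeated edges count once.

The clause is *tree-shaped* if its graph is a tree. A program with co-facts is tree-shaped if all its clauses for unary predicates are, and its co-facts are unary atoms without repeated variables. By naming subterms, each such co-fact can also be written as a tree-shaped clause.

The same naming of subterms covers the three kinds of clause of an alternating two-way tree automaton (cf. [9]):

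```
p(f(X1,...,Xk)) :- q1(X1), ..., qk(Xk).
p(Xi) :- q(f(X1,...,Xk)).
p(X) :- q1(X), ..., qk(X).
```

**Theorem 2.2** (Main theorem). *In 1 and 2, let $\langle P,C\rangle$ be tree-shaped of size $n$, and suppose that resolution of $p(X)$ succeeds.*

1. *If $C$ is empty, or contains $q(\_)$ for every unary predicate $q$, there is a computed solution of size at most $2^{2^{\mathrm{poly}(n)}}$.*
2. *In all cases there is a computed solution of size at most $\mathrm{tow}(\mathrm{poly}(n))$.*
3. *For every $n\ge1$ there is a tree-shaped program of size polynomial in $n$, with the single co-fact $\mathit{ok}(\_)$, such that resolution of $\mathit{ok}(X)$ succeeds and every $t$ with $\mathit{ok}(t)\in\mathit{Gen}(P,C)$ has size at least $\mathrm{tow}(n)$.*

*Moreover, success of a goal $p(X)$ is decidable for tree-shaped programs.*

A solvable system of equations with $s$ symbols has a solution whose terms have size at most $s$. So, in part 3, every correct answer has at least $\mathrm{tow}(n)$ symbols.

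The restriction to trees cannot simply be dropped. Given Wang tiles, regard each as a binary function symbol. Take the co-fact `.g(_)` and the clause

```
g(X) :- X = t(E,N), E = t1(_,D), N = t2(D,_), g(E), g(N).
```

whenever `t1` fits east of `t` and `t2` fits north of `t`. Each clause has one cycle. By Theorem 2.1, `g(X)` succeeds exactly when some finite nonempty set with commuting east and north maps can be tiled, that is, when a periodic tiling exists. This is undecidable [12].

**Term graphs.** A *term graph* is a finite set of nodes, each carrying a function symbol and the corresponding number of argument nodes. We use the symbols of the program and one constant. Each node $u$ unfolds to a term $\mathrm{tm}(u)$, whose size is at most the number of nodes.

A tree-shaped program can be interpreted in a term graph. Variables range over nodes, and $Y=f(Z_1,\dots,Z_k)$ says that $Y$ has symbol $f$ and arguments $Z_1,\dots,Z_k$. We say that *$p$ holds at $u$* if $p(u)$ belongs to a set satisfying (1) in this interpretation.

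**Lemma 2.1.** *If $p$ holds at $u$, then $\mathrm{tm}(u)$ is a computed solution of $p(X)$. If resolution of $p(X)$ succeeds, then $p$ holds at some node of some term graph.*

*Proof.* For the first claim, unfold the nodes, add the equality atoms used, and apply Theorem 2.1.

For the second, take a finite $F$ from Theorem 2.1. For each of its atoms choose a clause instance with body in $F$, and a finite proof in $P_{\sqcup C}$. Rename apart the finitely many clause occurrences involved, and record the coincidences between their instantiated atoms as equations. This finite system is solvable, so it has a rational solution over our symbols. The subterms of the atoms under that solution form the required graph. ∎

## 3 Lower bound

We proceed from the top down. We first state two combinatorial theorems and derive the lower bound from them, and then turn to their proofs.

Let $d\ge2$ and $\varepsilon>0$. A *$(d,\varepsilon)$-system* consists of:

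- a finite nonempty set $V$, with a subset $V_0$ of *exceptions* such that $|V_0|\le\varepsilon|V|$;
- permutations $\pi_{ij}$ of $V$, for $i,j\in[d]$;
- integers $x_1(v)<\dots<x_{2d}(v)$ for each $v\in V$.

Let $X(v)$ be the list of the $d$ intervals $[x_{2a-1}(v),x_{2a}(v)]$. We require the following for all $v\notin V_0$ and all $i,j$:

> Delete the $i$-th interval from $X(v)$ and the $j$-th interval from $X(\pi_{ij}v)$. Then each interval of the second list lies inside the corresponding interval of the first, strictly at both ends.

For each $\pi=\pi_{ij}$, this is a conjunction of $2(d-1)$ *constraints* of the forms

$$\text{(a)}\quad x_{r'}(\pi v)<x_r(v),\qquad\qquad\text{(b)}\quad x_{r'}(v)<x_r(\pi v).$$

We call $r$ the *upper index* of the constraint.

**Theorem 3.1** (Existence). *There is a $(d,\varepsilon)$-system for all $d\ge2$ and $\varepsilon>0$.*

**Theorem 3.2** (Size). *Let $n\ge1$, $d=n+6$ and $m=2n+7$. Every $(d,2^{-m})$-system has $|V|\ge \mathrm{tow}(n)/(2d)$.*

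*Proof of Theorem 2.2(3).* Take $d$ and $m$ as in Theorem 3.2. Let $\Pi$ consist of the names $\pi_{ij}$ and of further names $s_1,\dots,s_m$. We use constants 0 and 1 and one function symbol $f$. It has two *pointer positions* $\pi,\pi^-$ for each $\pi\in\Pi$, and *bit positions* $1,\dots,m$. We put $(\pi^-)^-=\pi$.

Write $X\xrightarrow{\alpha}Y$ for the equation $X=f(\dots)$ with $Y$ at position $\alpha$ and fresh variables elsewhere. The program has the co-fact $\mathit{ok}(\_)$ and the following clauses, where $\alpha$ ranges over pointer positions, $i,j\in[m]$, $b\in\{0,1\}$ and $r\in[2d]$.

$$
\begin{array}{lcl}
\mathit{ok}(X)&\text{:-}&\text{all }\mathit{link}_\alpha(X),\ \text{all }\mathit{flip}_{ji}(X),\ \text{all }\mathit{wf}_r(X).\\
\mathit{link}_\alpha(X)&\text{:-}&X\xrightarrow{\alpha}Y,\ Y\xrightarrow{\alpha^-}X,\ \mathit{ok}(Y).\\
\mathit{bit}_{i,b}(X)&\text{:-}&X\xrightarrow{i}B,\ B=b.\\
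\mathit{flip}_{ji}(X)&\text{:-}&X\xrightarrow{s_j}Y,\ \mathit{bit}_{i,b}(X),\ \mathit{bit}_{i,b'}(Y).\\
\mathit{exc}(X)&\text{:-}&\mathit{bit}_{1,0}(X),\dots,\mathit{bit}_{m,0}(X).\\
\mathit{wf}_r(X)&\text{:-}&\mathit{wf}_{r-1}(X),\ \text{all }\mathit{step}_e(X)\text{ for constraints }e\text{ with upper index }r.
\end{array}
$$

Here $b'=1-b$ if $i=j$ and $b'=b$ otherwise, and the atom $\mathit{wf}_0(X)$ is omitted. Each constraint $e$ contributes two clauses, according to its form:

$$
\begin{array}{lll}
\text{(a)}&\mathit{step}_e(X)\text{ :- }\mathit{exc}(X).&\mathit{step}_e(X)\text{ :- }X\xrightarrow{\pi}Y,\ \mathit{wf}_{r'}(Y).\\
\text{(b)}&\mathit{step}_e(X)\text{ :- }X\xrightarrow{\pi^-}Y,\ \mathit{exc}(Y).\quad&\mathit{step}_e(X)\text{ :- }X\xrightarrow{\pi^-}Y,\ \mathit{wf}_{r'}(Y).
\end{array}
$$

The program is tree-shaped and has size $O(n^5)$.

*The goal succeeds.* Take a $(d,2^{-m})$-system from Theorem 3.1. By taking $2^m$ disjoint copies and enlarging $V_0$, we may assume $|V_0|=2^{-m}|V|$. Partition $V$ into equal classes indexed by $\{0,1\}^m$, with $V_0$ as the class of the zero vector. Let $s_j$ be a permutation sending each class to the one that differs from it in bit $j$.

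These data define a term graph on $V\cup\{0,1\}$, in which $\pi^-$ is the inverse of $\pi$. All $\mathit{flip}$ atoms on $V$ have finite proofs. By induction on $x_r(v)$, so do all atoms $\mathit{wf}_r(v)$. The atoms in these proofs, together with the $\mathit{ok}$ and $\mathit{link}$ atoms on $V$, satisfy (1). Lemma 2.1 gives success.

*Every solution is large.* Let $t$ be rational with $\mathit{ok}(t)\in\mathit{Gen}(P,C)$, and let $V$ be the set of its subterms reachable through pointer positions. By the $\mathit{link}$ clauses, $\mathit{ok}$ is true on $V$, and each $\pi$ acts on $V$ as a permutation with inverse $\pi^-$. By the $\mathit{flip}$ clauses, all $2^m$ bit vectors are equally frequent in $V$. So the set $V_0$ of terms whose bits are all zero has size $2^{-m}|V|$.

Each $\mathit{wf}_r(v)$ has a finite proof in $P_{\sqcup C}$. Let $x_r(v)$ be the least height of such a proof. Then $x_{r-1}(v)<x_r(v)$. If $v\notin V_0$, then $\mathit{exc}(v)$ has no proof. For a constraint $e$ of form (a), a proof of $\mathit{step}_e(v)$ must therefore contain one of $\mathit{wf}_{r'}(\pi v)$. For form (b), a proof of $\mathit{step}_e(\pi v)$ must contain one of $\mathit{wf}_{r'}(v)$. Thus all constraints hold at $v$.

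We have obtained a $(d,2^{-m})$-system, so $t$ has size at least $\mathrm{tow}(n)/(2n+12)$. Using $n+3$ in place of $n$ gives the stated bound. ∎

The same two theorems apply outside logic programming.

**Corollary 3.1.** *Consider the modal $\mu$-calculus with converse, over structures whose atomic programs are deterministic. For every $n\geq 1$ it has an alternation-free formula of size polynomial in $n$ that has finite models, but none with fewer than $\mathrm{tow}(n)$ states.*

*Proof.* Use the programs in $\Pi$, further programs $a_1,\dots,a_{2d}$, and the bits as propositions. Let $\psi_r$ be the conjunction of $[a_{r-1}]Z$, if $r>1$, and of one formula for each constraint with upper index $r$. This formula is $\mathit{exc}\vee[\pi][a_{r'}]Z$ for form (a), and $[\pi^-](\mathit{exc}\vee[a_{r'}]Z)$ for form (b). Put $W=\mu Z.\bigwedge_r[a_r^-]\psi_r$.

With one greatest fixed point, require the following at all states reachable along $\Pi$ and its converses: there is a $\pi$-successor and a $\pi$-predecessor for each $\pi\in\Pi$, each $s_j$ flips exactly bit $j$, and $\langle a_r\rangle W$ holds for all $r$.

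In a finite model, each $\pi$ is a surjective function on the reachable states, hence a permutation. Let $x_r(v)$ be the stage at which the $a_r$-successor of $v$ enters $W$. This gives a $(d,2^{-m})$-system. Conversely, a system with bits as in the previous proof becomes a model when each element receives fresh $a_r$-successors. Again use $n+3$ in place of $n$. ∎

Theorem 3.1 is proved in Appendix A. The rest of this section proves Theorem 3.2.

**Boxes.** Fix a $(d,\varepsilon)$-system and put $\eta=d\varepsilon$. After an order-preserving renumbering, all $x_r(v)$ lie in $[0,N_0]$, where $N_0=2d|V|$.

Intervals are now nonempty intervals of integers, and $X<Y$ means $\max X<\min Y$. A *box* is a list $X_1<\dots<X_l$ of intervals in $[0,N_0]$. Inclusion of boxes is componentwise. A set of boxes is *hereditary* if it contains every box included in one of its members.

For a set $E$ of boxes of length $l$ and $I\subseteq[d]$ with $|I|=l$, let $\Pr_I(E)$ be the fraction of $v\in V$ for which the sublist $X(v)_I$ is in $E$. Write $\Pr(E)$ for $\Pr_{[l]}(E)$.

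**Lemma 3.1.** *If $E$ is hereditary, then $|\Pr_I(E)-\Pr(E)|\le\eta$.*

*Proof.* Let $\iota_i:[d-1]\to[d]$ be the increasing map that omits $i$, and let $K\subseteq[d-1]$ have size $l$. If $v\notin V_0$ and $X(v)_{\iota_iK}\in E$, then $X(\pi_{ij}v)_{\iota_jK}\in E$. Since $\pi_{ij}$ is injective,

$$\Pr\nolimits_{\iota_jK}(E)\ge\Pr\nolimits_{\iota_iK}(E)-\varepsilon.$$

By symmetry, the two numbers differ by at most $\varepsilon$.

If $I\ne[l]$, choose $i\notin I$ below $\max I$ and write $I=\iota_iK$. Passing from $I$ to $K=\iota_dK$ lowers the maximum by one. At most $d$ such steps lead to $[l]$. ∎

**Gauges.** A gauge measures the position of an interval relative to some others. Formally, a *gauge of order $k$ and range $N$* is given by a decomposition $k=k'+k''$ and a map $H$. This map assigns an interval in $[0,N]$ to each box $(\bar A,X,\bar B)$ with $|\bar A|=k'$ and $|\bar B|=k''$. When $\bar A,\bar B$ are understood we write $H(X)$. We require:

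- **(G1)** $H$ is monotone for inclusion.
- **(G2)** For every box $(\bar A,X,Y,\bar B)$, we have $\min H(X)\le\min H(Y)$ and $\max H(X)\le\max H(Y)$.

We say that $H$ *separates* the box $(\bar A,X,Y,\bar B)$ if $H(X)<H(Y)$. By (G1), the separated boxes form a hereditary set $E$. Put $\mathrm{sep}(H)=\Pr(E)$.

The next lemma replaces the range by its logarithm, while roughly halving $\mathrm{sep}(H)$.

**Lemma 3.2.** *Let $H$ be a gauge of order $k\le d-6$ and range $N$, and let $L\ge0$ be least with $N<2^L$.*

1. *If $\mathrm{sep}(H)>11\eta$, then $N\ge5$.*
2. *There is a gauge $H'$ of order $k+1$ and range $L$ with $\mathrm{sep}(H')\ge(\mathrm{sep}(H)-13\eta)/2$.*

*Proof.* Choose $v\in V$ uniformly. Write the first $k+6$ intervals of $X(v)$ as $(\bar A,X_1,\dots,X_6,\bar B)$, and put $H_i=H(X_i)$.

By Lemma 3.1, each event $H_i<H_j$ with $i<j$ has probability within $\eta$ of $\mathrm{sep}(H)$. By (G2), each of the five events $H_i<H_{i+1}$ is contained in the event $H_1<H_6$. Each therefore misses a part of it of probability at most $2\eta$. Hence

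$$H_1<H_2<\dots<H_6\tag{2}$$

has probability at least $\mathrm{sep}(H)-11\eta$. This proves 1.

For $a,b\in[0,N]$, let $\lambda(a,b)$ be the least $j\ge0$ such that $\lfloor a/2^j\rfloor\ge\lfloor b/2^j\rfloor$. This inequality persists for larger $j$. The function $\lambda$ is at most $L$, nonincreasing in $a$ and nondecreasing in $b$. Define

$$
\begin{aligned}
H^{\mathrm{left}}(\bar A,A,X,\bar B)&=\big[\,\lambda(\max H(A),\min H(X)),\ \ \lambda(\min H(A),\max H(X))\,\big],\\
H^{\mathrm{right}}(\bar A,X,B,\bar B)&=\big[\,L-\lambda(\min H(X),\max H(B)),\ \ L-\lambda(\max H(X),\min H(B))\,\big].
\end{aligned}
$$

In both maps $X$ is the measured interval, and $H$ is evaluated relative to $\bar A,\bar B$. By the monotonicity of $\lambda$, the values are nonempty intervals and (G1), (G2) are inherited. So both are gauges of order $k+1$ and range $L$.

Assume (2), and put $j=\lambda(\min H_2,\max H_5)\ge1$. On $[\min H_2,\max H_5]$, the function $\lfloor\,\cdot\,/2^{j-1}\rfloor$ takes exactly two values. There are two cases.

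- It takes the lower value at $\max H_3$. Then
 $$\lambda(\min H_2,\max H_3)<j\le\lambda(\max H_2,\min H_6),$$
 so $H^{\mathrm{left}}$ separates $(\bar A,X_2,X_3,X_6,\bar B)$.
- It takes the upper value at $\max H_3$, and hence at $\min H_4$. Then
 $$\lambda(\min H_4,\max H_5)<j\le\lambda(\max H_1,\min H_5),$$
 so $H^{\mathrm{right}}$ separates $(\bar A,X_1,X_4,X_5,\bar B)$.

Two more applications of Lemma 3.1 give
$$\mathrm{sep}(H^{\mathrm{left}})+\mathrm{sep}(H^{\mathrm{right}})\ge\mathrm{sep}(H)-13\eta.$$
Take for $H'$ the gauge with the larger value. ∎

*Proof of Theorem 3.2.* Here $\eta=(n+6)2^{-2n-7}\le2^{-n}/24$. The identity is a gauge of order 0 and range $N_0$ that separates every box of length 2. Apply Lemma 3.2(2) $n$ times, obtaining ranges $N_1,\dots,N_n$.

Each step retains at least half of the quantity $\mathrm{sep}(H)+13\eta$. The last gauge therefore has $\mathrm{sep}(H)>2^{-n}-13\eta\ge11\eta$, and so $N_n\ge5$.

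We have $N_k\ge2^{N_{k+1}-1}$ whenever $N_{k+1}\ge1$. Induction on $j$ now gives $N_{n-j}\ge\mathrm{tow}(j)+2$. In particular $2d|V|=N_0\ge\mathrm{tow}(n)$. ∎

## 4 Upper bounds

Fix a tree-shaped $\langle P,C\rangle$ of size $n$. The plan is to cut a term graph into local pieces, and to assemble a small graph from copies of them.

**Certificates.** Write the co-facts as clauses, rename all clauses apart, and root the graph of each at its head variable. For $\sigma\in\{\mu,\nu\}$, introduce a *state* $q^\sigma$ for each unary predicate $q$, and a state $Y^\sigma$ for each variable $Y$. Variables of co-facts receive only $\mu$-states.

A *certificate* on a term graph assigns to each node $u$ a set of states, and a rational *rank* to each of its $\mu$-states, subject to these conditions.

1. If $u$ has $q^\sigma$, it has $X^\sigma$ for the head variable $X$ of some clause for $q$, where co-facts count only if $\sigma=\mu$. If $u$ has $q^\nu$, it also has $q^\mu$.
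2. If $u$ has $Y^\sigma$, it has $q^\sigma$ for each body atom $q(Y)$. For each equation $Y=f(Z_1,\dots,Z_k)$, it has symbol $f$, and is its own $i$-th argument whenever $Z_i$ is $Y$.
3. If $u$ has $Y^\sigma$ and $Z$ is a child of $Y$, there is a *witness* node $u'$ with state $Z^\sigma$. The witness is the $i$-th argument of $u$ whenever $Z$ is the $i$-th argument in an equation for $Y$. It has $u$ as its $j$-th argument whenever $Y$ is the $j$-th argument in an equation for $Z$.
4. Whenever a $\mu$-state requires another one through 1–3, the latter has smaller rank.

Since clause graphs are trees, witnesses chosen independently combine into clause instances. Consequently $p$ holds at $u$ if and only if some certificate puts $p^\nu$ at $u$. In one direction, take the true states and rank the $\mu$-states by their stages of induction. In the other, the atoms given by $\nu$-states satisfy (1), the second inclusion following by induction on rank.

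**Stars.** Fix a certificate and its witnesses. The *profile* of a node consists of its symbol, states and ranks. A node *points to* its arguments and its witnesses.

For each $u'\ne u$ to which it points, $u$ has a *port* $(\rho,\rho',I,J)$. Here $\rho,\rho'$ are the profiles of $u,u'$. The set $I$ lists the argument positions of $u$ that hold $u'$, and $J$ lists those of $u'$ that hold $u$. The *mirror* of this port is $(\rho',\rho,J,I)$. The port is *mutual* if $u'$ also points to $u$, and *one-way* otherwise. A one-way port has $J=\emptyset$.

The *star* of $u$ consists of its profile, the positions at which it is its own argument, and the list of its ports, each marked as mutual or one-way. A *copy* of a star is its image under an increasing bijection of $\mathbb Q$. A star contains $\mathrm{poly}(n)$ ports and ranks, so there are $2^{\mathrm{poly}(n)}$ stars up to copying.

**Lemma 4.1.** *A finite multiset of copies of stars can be made into a term graph with a certificate, keeping all profiles, provided that:*

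- **(B1)** *every port occurs as a mutual port as often as its mirror does;*
- **(B2)** *for every one-way port $(\rho,\rho',I,\emptyset)$, some member has profile $\rho'$.*

*Proof.* Take one node for each member. Pair the occurrences of mutual ports with occurrences of their mirrors, pairing a self-mirror occurrence with itself. Direct each mutual port to the owner of its partner, and each one-way port to any node with the required profile.

Every argument position belongs either to the node itself or to exactly one of its ports, so this defines a term graph. Conditions 1–4 ask only for symbols, states, comparisons of ranks and argument edges that are recorded in the star. They never ask that nodes be distinct. Hence they still hold. ∎

**Ordered systems.** An *ordered system* with parameters $k,N\ge1$ has at most $N$ *item symbols* and at most $N$ *place symbols*, all of arity at most $k$. An *item* or *place* is such a symbol applied to a strictly increasing tuple of rationals, its *entries*.

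Each item symbol comes with a formal integer combination of place symbols applied to subtuples of its arguments. The *norm* of this combination, the sum of the absolute values of its coefficients, is at most $N$. This defines the *effect* $\mathrm{eff}(x)$ of every item $x$. A *zero-sum* is a finite multiset of items whose effects add up to zero.

**Theorem 4.1** (Small zero-sums). *An item symbol that occurs in some zero-sum occurs in one with at most $\exp_{O(k)}(N)$ members.*

We use two standard facts, both with computable bounds.

- **(LP)** Consider at most $M$ homogeneous linear equations in at most $M$ unknowns, with integer coefficients of absolute value at most $M$. For each nonnegative solution there is a nonnegative integer solution with the same support and sum at most $2^{\mathrm{poly}(M)}$ [17].
- **(Ramsey)** Colour the subsets of size at most $j$ of a set with $c$ colours. There is a bound $\exp_{O(j)}(c+h)$ such that, if the set is at least that large, it has an $h$-element subset on which colour depends only on size [8].

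*Proof of Theorem 2.2(1), (2) and decidability.* By Lemma 2.1, there is a term graph with a certificate containing $p^\nu$, and it suffices to find a small one.

*The general case.* We define an ordered system. Its places are the copies of ports, and the pairs $[\rho,t]$ where $\rho$ is a copy of a profile and $t\in\mathbb Q$. It has three kinds of item.

1. A copy of a star with profile $\rho$, together with a rational $t_0$ and a rational $t_i$ for each one-way port. If the one-way ports have target profiles $\rho_i$, the effect is
 $$\sum_{\kappa\text{ mutual}}\big(\kappa-\mathrm{mirror}(\kappa)\big)+[\rho,t_0]-\sum_i[\rho_i,t_i].$$
2. For each $\rho$ and $t<t'$, an item with effect $2[\rho,t']-[\rho,t]$.
3. For each $\rho$ and $t$, an item with effect $-[\rho,t]$.

Recording the order type of the rationals in the symbols, we get an ordered system with $k=\mathrm{poly}(n)$ and $N=2^{\mathrm{poly}(n)}$.

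The stars of the given graph extend to a zero-sum. Put $t_0=0$, and let all other $t_i$ equal a large integer $T$. Double the supply of each profile of the graph $T$ times with items of the second kind. Discard the surplus with items of the third kind.

Conversely, the stars in any zero-sum satisfy (B1). For (B2), suppose that a one-way port targets $\rho'$. Take the least $t$ such that some member subtracts $[\rho',t]$. Some member adds this place, and by minimality it is not of the second kind. So it is a star with profile $\rho'$.

Theorem 4.1 and Lemma 4.1 now give a graph of size $\mathrm{tow}(\mathrm{poly}(n))$ in which $p$ holds. To decide success, evaluate the program on all term graphs up to this computable bound.

*The coinductive case.* If every $q(\_)$ is a co-fact, all unary atoms meet the second inclusion of (1), so $\mu$-states and ranks can be omitted. There are then only $2^{\mathrm{poly}(n)}$ stars. Condition (B1) is a homogeneous linear system in their multiplicities, and (B2) depends only on its support. By (LP), doubly exponentially many stars suffice.

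*The inductive case.* If $C=\emptyset$, take a finite proof of an instance of $p(X)$. Gluing renamed copies of its clauses at their head variables gives a solvable set of equations whose graph is a tree.

Whenever two equations have the same left side $Y$, identify their corresponding arguments. Each identification merges two vertices that are equal or adjacent to $Y$, so the graph remains a tree. At the end, label the variables without an equation by a constant. This yields a term graph whose underlying undirected graph is a tree, apart from loops. It has a certificate of $\mu$-states with $p^\mu$ at the root.

Choose such a graph with fewest nodes. Each node points to all its children in the tree, since otherwise a subtree could be deleted. So the branching is polynomial.

Suppose that two edges on one branch have downward ports that are copies of each other. Replace the subtree below the upper edge by the subtree below the lower edge, transporting its ranks by the corresponding bijection of $\mathbb Q$. This preserves the certificate and contradicts minimality. Hence the depth is at most $2^{\mathrm{poly}(n)}$, and the size is at most doubly exponential. Since $\mathit{Gen}$ and $\mathit{Ind}$ agree when $C=\emptyset$, the predicate $p$ holds at the root. ∎

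It remains to prove Theorem 4.1. We need a form of averaging that permits negative weights. Let $\partial_i$ delete the $i$-th entry of a tuple, and extend it linearly. The following lemma is proved in Appendix A.

**Lemma 4.2.** *There are integer combinations $\omega_j$ of increasing $j$-tuples of rationals, for $j\ge0$, such that $\omega_0$ is the empty tuple, $\partial_i\omega_j=\omega_{j-1}$ for all $i\in[j]$, and $\omega_j$ has norm at most $2^{j^2}$.*

In particular, the coefficients of each $\omega_j$ add up to 1, and $\omega_0,\dots,\omega_k$ together use at most $\ell=k2^{k^2}$ rationals.

*Proof of Theorem 4.1.* Let $c$ be a zero-sum containing the symbol $\tau$. Put $M=N(2k+1)^k$, let $B$ be the bound of (LP) for $M$, and put $\delta=1/(2^{k^2+1}B)$. We choose $h$ large enough for the use of (Ramsey) in Step 3, and then $R$ large enough for its use in Step 1. Both can be taken at most $\exp_{O(k)}(N)$.

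We show that $\tau$ occurs in a zero-sum with entries in $[R]$. There are at most $NR^k$ items and as many places over $[R]$, so (LP) then gives the theorem.

Suppose not. Then for each $\tau$-item $x$ over $[R]$, the vector $-\mathrm{eff}(x)$ lies outside the cone generated by the effects of items over $[R]$. Apply Farkas' lemma to each such $x$ and add the results. We obtain a linear functional $\varphi$ such that $g=\varphi\circ\mathrm{eff}$ is nonnegative on all items over $[R]$, and positive on the $\tau$-items.

*Step 1: ordering the items.* Colour each subset of $[R]$ of size at most $2k$ by the way $g$ compares the items over it. By (Ramsey), there is a set $U$ of size $(k+1)h+k\ge3k$ over which the truth of $g(x)\le g(y)$ depends only on the two symbols and the relative order of their entries.

This rule defines a relation $\preceq$ on all items over $\mathbb Q$, invariant under increasing bijections. It is a total preorder, because any three items have a joint copy over $U$.

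*Step 2: collapsing the zero-sum.* Let $y$ be a $\preceq$-greatest member of $c$, and let $S$ be its set of entries. After moving $c$ by an increasing bijection, we may assume that $S\subseteq U$, and that each of the $|S|+1$ gaps of $S$ contains a *block* of $h$ elements of $U$.

Put two items, or two places, in the same *class* if they have the same symbol and their entries compare in the same way with the elements of $S$. There are at most $M$ classes of each kind, and $\{y\}$ is a class.

Let $\mathcal O$ be the set of classes that meet $c$. All their members are $\preceq y$. So $0\le g(x)\le g(y)$ for each such member $x$ over $U$. One of these is a $\tau$-item, so $g(y)>0$. Rescale $\varphi$ to make $g(y)=1$.

Replacing places by their classes gives each $O\in\mathcal O$ a collapsed effect $\overline{\mathrm{eff}}(O)$. Collapse $c$ and apply (LP). We get positive integers $c_O$ with

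$$\sum_{O\in\mathcal O}c_O\,\overline{\mathrm{eff}}(O)=0,\qquad\sum_{O\in\mathcal O}c_O\le B.\tag{3}$$

*Step 3: making $g$ nearly constant on classes.* Index each block increasingly by $[h]$. Given $i_1<\dots<i_j$ in $[h]$ and a class with $j$ entries outside $S$, consider the member whose $a$-th such entry has index $i_a$ in its block. Colour $\{i_1,\dots,i_j\}$ by the values $\lfloor g(x)/\delta\rfloor$ of these members, for all such classes in $\mathcal O$.

By (Ramsey), there is a homogeneous set of $(k+1)\ell$ indices. Keep its first $\ell$ indices in the first block, its next $\ell$ in the second, and so on. Over $S$ and the kept elements, $g$ varies by at most $\delta$ on each class in $\mathcal O$.

*Step 4: averaging.* Place a copy of $\omega_0,\dots,\omega_k$ on the kept elements of each block. Let $O$ be a class of items or places with $j_a$ entries in the $a$-th gap. Define $\mathrm{av}(O)$ by choosing those entries according to $\omega_{j_a}$, independently in each gap, and multiplying the coefficients. This is a combination of members of $O$ with coefficient sum 1 and norm at most $2^{k^2}$.

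Since $\partial_i\omega_j=\omega_{j-1}$, averaging commutes with taking subtuples. Thus $\mathrm{eff}(\mathrm{av}(O))=\mathrm{av}(\overline{\mathrm{eff}}(O))$. Extending $g$ linearly, we obtain from (3)

$$\sum_{O\in\mathcal O}c_O\,g(\mathrm{av}(O))=0.$$

On the other hand, $g(\mathrm{av}(\{y\}))=1$. For every other $O\in\mathcal O$, Step 3 and $g\ge0$ give $g(\mathrm{av}(O))\ge-\delta2^{k^2}$. The sum is therefore at least $1-B\delta2^{k^2}=1/2$, a contradiction. ∎

## 5 Conclusion

On tree-shaped programs, induction and coinduction separately admit doubly exponential solutions, whereas their combination by co-facts can require a tower. A tower also suffices, and this makes success decidable. On this class, then, resolution with co-facts can be made to terminate without losing successful goals, but no implementation that prints its answers as systems of equations runs in elementary time.

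Unary logic programs were related to two-way tree automata by Frühwirth, Shapiro, Vardi and Yardeni [9]. Their declarative semantics under nested fixed points was studied by Charatonik et al. [5]. Resolution raises a different question because, by Theorem 2.1, it looks for a finite model.

Finite satisfiability is decidable for the two-way $\mu$-calculus [3] and for guarded fixed point logic [2], neither of which can say that a pointer has only one target. It is also decidable for guarded two-variable logics with counting and without fixed points [14, 16], from which we take the method of stars and ports. With converse, counting and fixed points together, satisfiability over arbitrary structures is in ExpTime [4]. Counting expresses determinism, so Corollary 3.1 shows that the smallest finite models of this logic have no elementary bound.

Several combinatorial ingredients have earlier sources. The function $\lambda$ comes from the stepping-up argument of Ramsey theory [7]. Increasing random tuples whose subtuples are nearly equally distributed, and their connection with towers, appear in the work of Gravin, Sun and Tang [11]. Their notion uses total variation distance, and hence equality of values. Our programs impose only strict inequalities between ranks, which is why Lemma 3.2 works with intervals.

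Linear equations over ordered data were studied by Hofman and Lasota [13] for places of arity one, and linear programming over tuples of unordered data by Ghosh, Hofman and Lasota [10]. The proof of Lemma 4.2 adapts Moore's filling argument for simplicial groups [15].

Our bounds determine the height of the tower only up to a polynomial. The lower bound also uses equations stating that two cells point to each other. We do not know whether it holds for two-way tree automata with co-facts, which lack such equations. An elementary bound there would give a useful sufficient condition of the kind sought in [1].

## A Proofs

*Proof of Theorem 3.1.* Put $k=2d$ and $\gamma=\varepsilon/(2d^2)$. Let $I,J$ range over the $k$-element subsets of $[2k]$. There are at most $16^k$ pairs $(I,J)$.

We first find a finite nonempty multiset $V$ of increasing $2k$-tuples of integers such that, for uniform $t\in V$, any two subtuples $t_I,t_J$ have distributions at $\ell_1$-distance at most $\gamma$.

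For an increasing $2k$-tuple $t$ over $[R]$, consider the formal sum

$$\Delta(t)=\sum_{I,J}\big((I,J,t_I)-(I,J,t_J)\big).$$

Let $D$ be the least $\ell_1$-norm of a convex combination of these vectors. By linear programming duality, there is a function $g$ on triples, with values in $[-1,1]$, such that $g(\Delta(t))\ge D$ for all $t$.

Colour each $k$-tuple $s$ by the numbers $\lfloor16^k g(I,J,s)/\gamma\rfloor$, for all $I,J$. The number of colours does not depend on $R$. For large $R$, Ramsey's theorem gives a $t$ whose $k$-subtuples all have the same colour. Then $D\le g(\Delta(t))\le\gamma$. An optimal convex combination can be taken rational, and clearing denominators gives $V$.

Let $x(t)$ consist of the first $k$ entries of $t$. Since $t_I$ and $x(t)$ have close distributions, matching equal values gives a permutation $\sigma_I$ of $V$ with $x(\sigma_It)=t_I$ for all but at most $\gamma|V|$ members $t$.

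Fix $i,j\in[d]$. The nesting required of $\pi_{ij}$ can be realized by two lists of $d$ rational intervals with all endpoints distinct. To see this, take any first list, shrink each interval other than the $i$-th, and insert a new $j$-th interval into the appropriate gap of the shrunken list. Let $I,J$ be the positions of the endpoints of the two lists in their increasing union.

Put $\pi_{ij}=\sigma_J\sigma_I^{-1}$. For all but at most $2\gamma|V|$ elements $v$, we have

$$\big(x(v),\,x(\pi_{ij}v)\big)=(t_I,t_J),\qquad\text{where } t=\sigma_I^{-1}v,$$

and the nesting holds. Let $V_0$ collect the failures for all $d^2$ pairs $(i,j)$. Then $|V_0|\le2d^2\gamma|V|=\varepsilon|V|$. ∎

*Proof of Lemma 4.2.* Given $\omega_0,\dots,\omega_{j-1}$, start with $z=0$ and correct one face at a time.

Suppose that $\partial_az=\omega_{j-1}$ for all $a<i$, and put $e=\omega_{j-1}-\partial_iz$. For $a<i$ we have $\partial_a\partial_i=\partial_{i-1}\partial_a$, and therefore

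$$\partial_ae=\omega_{j-2}-\partial_{i-1}\omega_{j-1}=0.$$

Define $s$ on the tuples occurring in $e$ as follows. If $i<j$, insert $b-\theta$ immediately before the $i$-th entry $b$, where $\theta>0$ is a fixed rational smaller than all gaps in these tuples. If $i=j$, append a fixed rational larger than all their entries. The resulting tuples are increasing, and $\partial_is(e)=e$.

For $a<i$, the tuple $\partial_as(t)$ is a function of $\partial_at$. So $\partial_ae=0$ implies $\partial_as(e)=0$. Replacing $z$ by $z+s(e)$ thus corrects face $i$ and preserves the earlier faces. After $j$ steps, put $\omega_j=z$.

Each step changes the norm of $z$ to at most $2\|z\|+\|\omega_{j-1}\|$. Hence $\|\omega_j\|\le2^j\|\omega_{j-1}\|\le2^{j^2}$. ∎
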